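\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\title{The number of generators in the complete solution of tropical vector inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\maketitle

\begin{abstract}
We estimate the number of generators needed to describe all solutions of a two-sided max-plus inequality with $m$ rows and $n$ unknowns. This number is known not to exceed McMullen's bound $U$ for ordinary polytopes. Let $n$ be odd and sufficiently large, and let $m$ be sufficiently large in terms of $n$. We prove that every inequality has at most $\exp(-cn^{1/3})U$ generators, where $c>0$ is an absolute constant. The factor improves to $\exp(-cn)$ when the entries lie on a single scale, as they do for independent random rows with a density. The last result is sharp apart from the value of $c$: we construct circulant inequalities on a single scale with at least $(1-o(1))(2/e)^{n/2}U$ generators as $m\to\infty$.
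\end{abstract}

\section{Introduction}

The solutions of a two-sided inequality $Ax\leq Bx$ in max-plus algebra form a finitely generated tropical cone \cite{BH}. To solve the inequality completely is to produce a matrix $S$ whose columns generate this cone. Krivulin \cite{K} obtains $S$ by sparsification. He keeps one entry in each row of $B$, solves each resulting inequality by a Kleene star, and merges the columns of the stars. He leaves the complexity of the solution for further study. Whatever method is used, the complexity is at least the number of columns in $S$, which is the subject of this paper.

Allamigeon, Gaubert and Katz \cite{AGK} proved that an inequality with $m$ rows and $n$ unknowns needs at most $U(m+n,n-1)$ generators. Here $U(p,d)$ is McMullen's bound \cite{M} on the number of vertices of a $d$-polytope with $p$ facets. They also showed that the bound is asymptotically tight when $m$ is fixed and $n$ grows. In the opposite case of fixed $n$, Joswig and Loho \cite{JL} deduced from \cite{KRSV} that the bound has the right order in $m$. This leaves open a factor that depends on $n$, and with it the question of whether tropical cones can come close to the cyclic polytopes, which attain the bound.

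More is known when every row has the same single unknown on the left. The generators then correspond to facets of Scarf complexes of monomial ideals \cite{BPS,JL}. For $n=5$, the theorem of Agnarsson, Felsner and Trotter \cite{AFT} on graphs of dimension four shows that such inequalities reach $3/4$ of McMullen's bound in the limit.

In this paper we show that, for odd $n$ and $m\to\infty$, McMullen's bound is too large by a factor superpolynomial in $n$, with no assumption on the matrices. The factor is exponential if the entries lie on a single scale. We also give a construction which shows that the factor is never more than exponential.

The proof rests on the trees that underlie the columns of Kleene stars. For almost all generators, the tight rows come in pairs, and one row from each pair determines a point at which each chosen row has three maximal terms. If the arcs of these rows form a rooted tree, then further rows can be attached at the leaves and recognized afterwards. Double counting shows that such sets of rows are exponentially rare. The remaining generators are reduced to this case by rounding.

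Section~\ref{S-P} collects notation and preliminary results, and Section~\ref{S-T} states the theorems. Section~\ref{S-F} contains the double counting, and Section~\ref{S-S} describes the structure of generators. The upper bounds are proved in Section~\ref{S-U}. Section~\ref{S-C} presents the construction and a numerical example.

\section{Preliminary definitions, notation and results}
\label{S-P}

\subsection{Cones and generators}

We work over $\mathbb{R}\cup\{-\infty\}$ with $\oplus=\max$, and write scalar expressions in conventional notation. For $m\times n$ matrices $A=(a_{ij})$ and $B=(b_{ij})$, the inequality
\begin{equation}
Ax\leq Bx
\label{I}
\end{equation}
means that $\max_{j}(a_{ij}+x_{j})\leq\max_{j}(b_{ij}+x_{j})$ for every row $i$. A vector is \textit{regular} if all its elements are finite.

A \textit{generator} is a vector on an extreme ray of the solution cone, taken up to an additive constant. We use two facts from \cite{BSS}. First, the generators span the cone and belong to every spanning set. Second, a solution $x$ is a generator if and only if there is a column $r$ with $x_{r}$ finite such that no other solution $y\leq x$ has $y_{r}=x_{r}$.

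\subsection{General position}

We call \eqref{I} \textit{generic} if exactly one of $a_{ij}$ and $b_{ij}$ is finite for each $(i,j)$, and the numbers $c_{ij}=\max(a_{ij},b_{ij})$ are linearly independent over $\mathbb{Q}$. The next lemma is a form of the general position theorem in \cite{AGK}.

\begin{lemma}
\label{L-gen}
For every inequality there is a generic one of the same size with at least as many generators. If $A\oplus B$ has finite entries, they can be changed arbitrarily little.
\end{lemma}
\begin{proof}
For large $t$, raise the finite entries of $B$ and lower those of $A$ by less than $1/t$. Replace the infinite entries of $B$ and $A$ by numbers close to $-t$ and $-2t$, respectively, and make all entries independent over $\mathbb{Q}$. Every old solution remains a solution. Replacing the smaller of $a_{ij}$ and $b_{ij}$ by $-\infty$, as in \cite{K}, does not change the new cone.

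Normalize the new generators to have largest element $0$. Along a sequence $t\to\infty$, their number is constant and they converge in $[-\infty,0]^{n}$. The limits solve \eqref{I}. An old solution $x$ is a combination of new generators with coefficients at most $\max_{j}x_{j}$, and hence, by compactness, a combination of the limits. Thus the limits span the old cone.
\end{proof}

Until Section~\ref{S-C}, the inequality in all lemmas is generic. We call $c_{ij}+x_{j}$ a \textit{term} of row $i$ at $x$. It is \textit{left} or \textit{right} according as $a_{ij}$ or $b_{ij}$ is finite. A row is satisfied if it has a right maximal term, and \textit{tight} if it also has a left one.

The \textit{threshold} of row $i$ for a pair of columns $(j,l)$ is $c_{ij}-c_{il}$. This is the value of $x_{l}-x_{j}$ at which the two terms are equal. Different rows have different thresholds. The \textit{tie graph} at $x$ joins each row to the columns of its maximal terms. By genericity, it is a forest.

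The following uniqueness statement is well known; compare \cite[Section~12]{P}.

\begin{lemma}
\label{L-deg}
Let $y,y'\in\mathbb{R}^{n}$, and suppose the rows of a set $R$ connect all columns in the tie graph at $y$. If each row of $R$ has as many maximal terms at $y'$ as at $y$, then $y'-y$ is constant.
\end{lemma}
\begin{proof}
Let $Q$ be the set of columns where $y'-y$ is largest. If a row has a maximal term in $Q$ at $y$, then its maximal terms at $y'$ are exactly those of its maximal terms at $y$ that lie in $Q$. For a row of $R$, all of them must therefore lie in $Q$. By connectivity, $Q$ contains all columns.
\end{proof}

\subsection{Generators and trees}

A \textit{rooted tree} has all its arcs directed away from the root. The next lemma is the generic case of the extremality criterion in \cite{AGG}.

\begin{lemma}
\label{L-tree}
Let $x$ be a generator, and $J$ the set of columns where it is finite. There are exactly $|J|-1$ tight rows. Each has one left and one right maximal term, whose columns we call its tail and head. The arcs from tails to heads form a rooted tree on $J$. Every other row has a single maximal term.
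\end{lemma}
\begin{proof}
Take $r$ from the criterion above. For $j\in J\setminus\{r\}$, an arbitrarily small decrease of $x_{j}$ violates a row. This row is tight and has its only right maximal term in column $j$. We obtain $|J|-1$ distinct rows with at least two maximal terms. A forest has room for no further ties, so these rows form a tree on $J$. Every column other than $r$ has one incoming arc.
\end{proof}

We denote the set of tight rows by $I(x)$. By Lemma~\ref{L-deg}, it determines a regular generator $x$.

\subsection{Counting tools}

Let $\phi_{1},\ldots,\phi_{m}$ be affine functions on a real affine space of dimension $d$. A \textit{basis} is a set $I$ of $d$ indices with independent gradients. Its \textit{level} is the number of $i\notin I$ with $\phi_{i}(v_{I})\leq0$, where $v_{I}$ is the common zero of the functions in $I$. The next lemma combines arguments of Seidel \cite{S} and of Clarkson and Shor \cite{CS}.

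\begin{lemma}
\label{L-LP}
Each basis can be split into parts $I^{+}$ and $I^{-}$ with the following property. If either $I^{+}$ or $I^{-}$ is prescribed and has size $d-s$, then there are at most $(e(u+s))^{s}/s!$ bases of level at most $u$, and at most one of level $0$.
\end{lemma}
\begin{proof}
Take a linear function whose gradient has nonzero coordinates in every basis, and split $I$ by their signs. By symmetry, let $I^{+}$ be prescribed, and assume $s>0$. Put each index into a random set $W$ independently with probability $\rho=s/(u+s)$.

Suppose that $W$ contains $I^{-}$ and none of the indices counted by the level of $I$. Then $v_{I}$ is the unique maximizer of the function subject to $\phi_{i}=0$ on $I^{+}$ and $\phi_{i}\geq0$ on $W$, and $I^{-}$ consists of the indices in $W\setminus I^{+}$ whose functions vanish there. These events are thus disjoint for different bases. Each has probability at least $\rho^{s}(1-\rho)^{u}\geq(s/(e(u+s)))^{s}$, and probability $1$ if $u=0$.
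\end{proof}

We apply this lemma to the \textit{lifted rows}
\begin{equation*}
\phi_{i}(v)=\sum_{j}\pm\tau^{c_{ij}}v_{j},
\end{equation*}
where right entries have the plus sign and $\tau$ is large. Given $x$, substitute $v_{j}=\tau^{x_{j}}\eta_{j}$ and divide by the largest coefficient. As $\tau\to\infty$, the result tends to $\sum\pm\eta_{j}$, taken over the maximal terms at $x$.

\begin{lemma}
\label{L-half}
Let $n=2k+1$ be fixed. All but $O(m^{k-1})$ generators are regular and have a splitting of $I(x)$ into two $k$-sets $I^{+}(x)$ and $I^{-}(x)$, such that both maps $x\mapsto I^{\pm}(x)$ are injective.
\end{lemma}
\begin{proof}
Fix $J$. Set $v_{j}=0$ outside $J$, and set one element in $J$ to $1$. By Lemma~\ref{L-tree}, the equations $\phi_{i}=0$ for $i\in I(x)$ tend to the equations of a tree, whose only solution is constant. Hence $I(x)$ is a basis of level $0$ for large $\tau$, and different generators give different bases. Each part of the basis determines $x$. One of the parts has fewer than $k$ rows, unless $|J|=n$ and both have $k$.
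\end{proof}

Finally, a \textit{grid} in $\{1,\ldots,m\}^{d}$ is a product of $d$ sets of size four. We use the \textit{box theorem} \cite{E,ES}: for every $d$ and $\sigma>0$ there is $\sigma'>0$ such that, for large $m$, every set of at least $\sigma m^{d}$ points contains at least $\sigma'm^{4d}$ grids.

\section{Two-sided inequality and the size of its solution}
\label{S-T}

Let $N(m,n)$ be the largest number of generators of an inequality \eqref{I} with $m$ rows and $n$ unknowns. From now on $n=2k+1$ is odd. As $m\to\infty$, McMullen's bound is
\begin{equation*}
U=U(m+n,n-1)=\binom{m+k+1}{k}+\binom{m+k}{k-1}=(1+o(1))\frac{m^{k}}{k!}.
\end{equation*}

\begin{theorem}
\label{T-main}
There are absolute constants $c>0$ and $n_{0}$ such that, for every odd $n\geq n_{0}$ and all $m\geq m_{0}(n)$,
\begin{equation*}
N(m,n)\leq\exp(-cn^{1/3})\,U.
\end{equation*}
\end{theorem}

Consider a sequence of inequalities with $n$ fixed, $m\to\infty$ and all entries of $A\oplus B$ finite. We say that it lies on a \textit{single scale} if there are $\lambda_{m}>0$ such that, for each pair of columns, every interval of length $\lambda_{m}$ contains the thresholds of $o(m)$ rows, and $o(m)$ such intervals cover all thresholds. For instance, if the rows of $A\oplus B$ are drawn independently from a fixed density, this holds almost surely with $\lambda_{m}=m^{-1/2}$, however the entries are divided between the two sides.

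\begin{theorem}
\label{T-scale}
There are absolute constants $c>0$ and $n_{0}$ such that, for odd $n\geq n_{0}$, the inequalities in any sequence on a single scale have at most $\exp(-cn)\,U$ generators for all large $m$.
\end{theorem}

\begin{theorem}
\label{T-low}
For $n=2k+1\geq3$ and every integer $g\geq2$, there is an inequality with $m=gn$ rows and at least $\binom{n}{k}(g-1)^{k}$ generators. As $g\to\infty$, these inequalities lie on a single scale and have at least $(1-o(1))(2/e)^{n/2}U$ generators.
\end{theorem}

In Sections~\ref{S-F}--\ref{S-U}, we assume that $k$ is large and that $m$ is large in terms of all other parameters.

\section{Rooted trees of forks}
\label{S-F}

A row is a \textit{fork} at $y\in\mathbb{R}^{n}$ if it has exactly three maximal terms, one left and two right. It gives two arcs, from the left column to the right ones. A \textit{pin} is an arc $j\to l$ with a prescribed length. It is satisfied at $y$ if $y_{l}-y_{j}$ equals this length.

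\begin{lemma}
\label{L-fork}
There are absolute constants $\delta,\kappa>0$ with the following property. Fix $2w$ pins, where $0\leq w\leq k/10$, and put $h=k-w$. Consider the sets $F$ of $h$ rows for which some $y\in\mathbb{R}^{n}$ has these properties:
\begin{enumerate}[(i)]
\item the pins are satisfied, and the rows of $F$ are forks;
\item the arcs of the pins and of these forks form a rooted tree on all columns;
\item at most $\delta m$ rows are violated.
\end{enumerate}
The number of such sets is at most $e^{-\kappa k}m^{h}/h!$.
\end{lemma}
\begin{proof}
We choose $\delta$ below, and put $D=\lceil\log_{2}(1/\delta)\rceil$. For each $F$ fix a vector $y$.

Call a row \textit{ordinary} if it is satisfied and its terms are distinct. All but $\delta m+n^{2}$ rows are ordinary. The \textit{cover} of an ordinary row is the set of columns whose terms exceed all its left terms. The row is \textit{small} if its cover has at most $D$ columns. The \textit{footprint} of a small row consists of its cover and its \textit{tail}, which is the column of its largest left term.

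The \textit{runner-up} of a column $j$ is the row of $F$ in which the term in column $j$ falls short of the maximum by the least positive amount. Ties are broken by row number.

The tree has at most $h+2w$ columns with outgoing arcs, and $2w$ heads of pins. Hence at least $k-3w\geq2k/3$ leaves are attached by forks, and we can select at least $k/3$ leaves attached by different forks. Discard a leaf if it lies in more than $12(D+1)m/k$ footprints, or if its fork is the runner-up of more than $36$ columns. Each rule discards at most $k/12$ leaves. We keep a set $L$ of $2\ell$ leaves, where $\ell=\lfloor k/12\rfloor$.

\medskip
\noindent\textit{Case 1: fewer than $\delta m$ small rows have their cover in $L$.}
A random half of $L$ contains a given set of more than $D$ columns with probability at most $2^{-D}$. Thus some half $L'$ contains the covers of at most $2\delta m$ ordinary rows. Set $y$ to $-\infty$ on $L'$. The other ordinary rows still have a single right maximal term. Exactly $\ell$ forks lose a leaf. Let $F'$ be the set of the other $h-\ell$ forks.

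Colour the columns in two colours so that the two right columns of each fork differ. Fix the colouring, the root $r$, and the sets $L'$ and $F'$. Define an affine space by the following equations: $v_{r}=1$; $v_{j}=0$ on $L'$; $v_{l}=\tau^{\lambda}v_{j}$ for each pin $j\to l$ of length $\lambda$; and, for each row of $F'$ and each colour, the left part of the lifted row equals its right part in that colour.

Together with $\phi_{i}=0$ for $i\in F\setminus F'$, these equations tend to those of the tree without $L'$. For large $\tau$, the space therefore has dimension $\ell$, and $F\setminus F'$ is a basis of level at most $4\delta m-k$. One of its parts has size $s\geq\ell/2$. By Lemma~\ref{L-LP}, the number of sets in this case is at most
\begin{equation*}
2n4^{n}\binom{m}{h-\ell}\sum_{\ell/2\leq s\leq\ell}\binom{m}{\ell-s}\frac{(4e\delta m)^{s}}{s!}
\leq
2n^{2}4^{n}3^{h}(4e\delta)^{\ell/2}\frac{m^{h}}{h!}.
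\end{equation*}
We choose the absolute constant $\delta$ so that this is at most $2^{-k}m^{h}/h!$.

\medskip
\noindent\textit{Case 2: for some $d\leq D$, at least $\delta m/D$ small rows have a cover of size $d$ in $L$.}
Let $s=\lfloor\zeta k\rfloor$, where $\zeta$ is a small absolute constant. Choose a set $Z$ of $s$ of these rows so that the cover of each misses the footprints of the others. Each choice excludes at most $12(D+1)^{2}m/k$ rows. For small $\zeta$ there are thus at least $(\delta m/(2D))^{s}/s!$ sets $Z$.

For each row of $Z$, lower $y$ on its cover until these terms equal the term at its tail. Denote the result by $y^{Z}$. No tail has moved, and the pins are still satisfied. Exactly $ds$ forks lose a leaf, and each lowered leaf is now attached by a row of $Z$. The pins and the rows of $W=F\cup Z$ again form a tree with root $r$.

The set $W$ and the root determine $y^{Z}$ up to a constant. Indeed, let $y'$ and $y''$ be two such vectors, and let $Q$ be the set where $y''-y'$ is largest. If $Q$ contains the head of an arc at $y'$, it contains the tail. This is clear for a pin. For a row it holds because the row must have a left maximal term at $y''$. Hence $r\in Q$. By symmetry, $y''-y'$ is also smallest at $r$.

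We now recover $Z$ from $W$ and $y^{Z}$. If $d\neq2$, then $Z$ lies among the $(d+1)s$ rows of $W$ that are not forks. If $d=2$, the rows with two maximal terms are exactly the $2s$ former forks. Consider the columns whose runner-up, computed for $W$ at $y^{Z}$, is one of these rows. They include every lowered leaf, since the leaf lies outside the footprints of the other rows of $Z$. Any other such column had the same runner-up at $y$. There are thus at most $74s$ such columns, and $Z$ lies among the rows that attach them.

In both subcases there are at most $C^{s}$ possibilities for $Z$, with $C$ absolute. Counting the pairs $(F,Z)$, we find that the number of sets in Case~2 is at most
\begin{equation*}
nDC^{s}\frac{m^{h+s}}{(h+s)!}\cdot\frac{s!}{(\delta m/(2D))^{s}}
\leq
nD\left(\frac{2CDs}{\delta h}\right)^{s}\frac{m^{h}}{h!}.
\end{equation*}
For small $\zeta$, the expression in parentheses is at most $1/2$. Adding the two cases proves the lemma.
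\end{proof}

\section{Structure of generators}
\label{S-S}

Consider a family of pairs $(x,R)$, where $x$ is a regular generator and $R$ is a $k$-subset of $I(x)$. We call the family \textit{tame} if each $k$-set occurs as $R$ or as $I(x)\setminus R$ in a bounded number of members. Each row is then tight in $O(m^{k-1})$ members. In this section we fix a tame family and $\varepsilon>0$. Bounded quantities may depend on $n$, on $\varepsilon$ and on the bound in the definition, but not on $m$ or on the entries.

\subsection{Partition into classes}

Number the rows of $R$ by $1,\ldots,k$, and the other tight rows by $k+1,\ldots,2k$, each in the order of their heads. Denote the tail and head of the $p$th row by $\alpha_{p}$ and $\beta_{p}$.

\begin{lemma}
\label{L-class}
After deleting at most $\varepsilon m^{k}$ members, we can assign to each tight row a third column $\gamma_{p}$, which depends only on $x$ and the row, and split the family into a bounded number of classes of size $\Omega(m^{k})$. Within a class, the columns $\alpha_{p},\beta_{p},\gamma_{p}$ are fixed, and the following statements hold with
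\begin{equation*}
g_{p}(y)=y_{\beta_{p}}-y_{\alpha_{p}},
\qquad
f_{p}(y)=y_{\gamma_{p}}-y_{\alpha_{p}}.
\end{equation*}
\begin{enumerate}[(a)]
\item The edges $\alpha_{p}\beta_{p}$ and $\alpha_{p}\gamma_{p}$ with $p\leq k$ form a spanning tree $T$. For each member there is a vector $z$ at which the rows of $R$ are forks with these arcs. For all but $\varepsilon m$ rows, no threshold for any pair $(j,l)$ lies in the closed interval between $x_{l}-x_{j}$ and $z_{l}-z_{j}$. In particular, $z$ violates at most $\varepsilon m$ rows.
\item The generators of the class lie in a set, called its cell, which is defined by confining each $y_{l}-y_{j}$ to an interval. If $i$ is the $p$th row of a member, $p\leq2k$, and $y$ is a solution in the cell, then
\begin{equation}
g_{p}(y)<g_{p}(x)
\quad\Longrightarrow\quad
f_{p}(y)\geq c_{i\alpha_{p}}-c_{i\gamma_{p}}>f_{p}(x).
\label{M}
\end{equation}
\end{enumerate}
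\end{lemma}
\begin{proof}
For each pair of columns, sort the rows by threshold and cut them into $K$ blocks of nearly equal size. Let $\Delta_{i}(j,l)$ be the smallest closed interval that contains the thresholds in the block of row $i$. Two rows are \textit{alike} if they share all blocks and have their left entries in the same columns.

Call a set of rows \textit{separated} if
\begin{equation*}
0\notin\Delta_{i_{1}}(j_{1},j_{2})+\cdots+\Delta_{i_{s}}(j_{s},j_{1})
\end{equation*}
for all distinct rows $i_{1},\ldots,i_{s}$ in the set and all distinct columns $j_{1},\ldots,j_{s}$, where $s\geq2$. The intervals of different blocks are disjoint. Hence each line parallel to $(1,\ldots,1)$ in $\{1,\ldots,K\}^{s}$ has at most one tuple of blocks whose sum contains $0$. So only an $O(1/K)$ fraction of the sets of $k$ or $k+1$ rows are not separated.

Delete a member if $R$ or $I(x)\setminus R$ is not separated, or if $R\cup\{u\}$ fails to be separated for more than $\varepsilon m/2$ rows $u$. For a large constant $K$, this removes at most $\varepsilon m^{k}/3$ members. Also delete the $O(m^{k-1})$ members with a tight row that has the largest threshold, for some pair of columns, among the rows alike to it.

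Let $i$ be a tight row with tail $\alpha$ and head $\beta$. Fix an alike row $u$ with a larger threshold for $(\alpha,\beta)$, and let $\gamma$ be the column of a right maximal term of $u$ at $x$. In row $u$ the term $\alpha$ exceeds the term $\beta$, so $\gamma\neq\alpha,\beta$. The term $\gamma$ is at least the terms $\alpha$ and $\beta$ in row $u$, and is smaller than both in row $i$. Therefore $x_{l}-x_{j}\in\Delta_{i}(j,l)$ for all distinct $j,l\in\{\alpha,\beta,\gamma\}$.

Since $R$ is separated, the triples of its rows form no cycle. Their $2k$ edges thus form a spanning tree. Define $z$ by making the three terms equal in each of these rows.

Take $i\in R$ and a column $j$ outside its triple. Let $l$ be the column of the triple nearest to $j$ in the tree. Add the intervals $\Delta$ of the rows along the path from $l$ to $j$. The sum contains $x_{j}-x_{l}$ and $z_{j}-z_{l}$, and is disjoint from $\Delta_{i}(l,j)$. At $x$, the term $j$ is at most the term $l$ in row $i$ if $l\neq\gamma$, and in row $u$ if $l=\gamma$. Hence the sum lies below $\Delta_{i}(l,j)$, and so $i$ is a fork at $z$. Likewise, if $u'\notin R$ and $R\cup\{u'\}$ is separated, then the sum along any path misses the corresponding threshold of $u'$. This proves (a).

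Define the cell of $x$ by recording whether each difference $x_{l}-x_{j}$ lies below, in or above each block interval. The preceding paragraph shows that, at every $y$ in the cell, all maximal terms of row $i$ lie in its triple. The same argument applies to $I(x)\setminus R$. If $y$ is a solution and $g_{p}(y)<g_{p}(x)$, then the term $\gamma_{p}$ must be at least the term $\alpha_{p}$. This gives \eqref{M}.

Finally, group the members by their cells and triples. Delete the classes of size less than $\sigma m^{k}$, for a sufficiently small constant $\sigma>0$.
\end{proof}

\subsection{Pairs of rows}

By \eqref{M}, if $g_{p}$ strictly increases from one member of a class to another, then $f_{p}$ strictly decreases. Any difference $y_{l}-y_{j}$ is a sum along a path of $T$. A row $p\leq k$ on this path contributes $\pm g_{p}$, $\pm f_{p}$ or $\pm(g_{p}-f_{p})$, and each of these is strictly monotone in $g_{p}$.

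By the box theorem, the sets $R$ of a class contain a grid. Number its four rows in position $p$ by increasing $g_{p}$. Let $g_{p}[s]$ and $f_{p}[s]$ be the thresholds of the $s$th row for $(\alpha_{p},\beta_{p})$ and $(\alpha_{p},\gamma_{p})$. By \eqref{M}, a member that uses this row satisfies
\begin{equation}
g_{p}(x)=g_{p}[s],
\qquad
f_{p}[s+1]\leq f_{p}(x)<f_{p}[s],
\label{G}
\end{equation}
with no lower bound when $s=4$.

Define the \textit{sizes} of the edges $\alpha_{p}\beta_{p}$ and $\alpha_{p}\gamma_{p}$ as $g_{p}[4]-g_{p}[1]$ and $f_{p}[2]-f_{p}[4]$. An edge changes by at least its size between rows $1$ and $4$, and by less than its size between rows $2$ and $3$.

\begin{lemma}
\label{L-med}
For every $\nu>k$ there is a unique $p=\pi(\nu)\leq k$ such that the paths in $T$ from $\alpha_{\nu}$ to $\beta_{\nu}$ and to $\gamma_{\nu}$ part at $\alpha_{p}$ along the two edges of $p$. For any grid in the class, the edge of $p$ has strictly the largest size on each path.
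\end{lemma}
\begin{proof}
If both paths use edges of a row $q$, they enter its triple at the same column. The two contributions of $q$ then move in the same direction, unless the paths enter at $\alpha_{q}$ and leave along different edges. If there is no such row, we can choose two members of the grid between which both $g_{\nu}$ and $f_{\nu}$ decrease. This contradicts \eqref{M}. So $p$ exists, and it is unique because the paths part only once.

Take one of the paths. Move position $p$ between rows $2$ and $3$ so that its contribution to this path increases. Move the other positions between rows $1$ and $4$ so that all their contributions to both paths decrease. The sum along the other path decreases, so by \eqref{M} the sum along the chosen path does not. The increase at the edge of $p$ is less than its size, and is at least the total size of the other edges on the path.
\end{proof}

We call the rows in positions $\nu$ and $\pi(\nu)$ \textit{partners}.

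\begin{lemma}
\label{L-pair}
The map $\pi$ is a bijection. After deleting at most $\varepsilon m^{k}$ more members, every row has a bounded number of partners over the whole family.
\end{lemma}
\begin{proof}
Fix a class, $\nu$ and $p=\pi(\nu)$. Let $r_{q}\in\{1,\ldots,m\}$ be the rank of the $q$th row by its threshold for $(\alpha_{q},\beta_{q})$. For $q\leq k$ with $q\neq p$, reverse the ranks if necessary so that the contributions of $q$ to $g_{\nu}$ and $f_{\nu}$ increase with $r_{q}$. Cut the range of each of these $k-1$ ranks into $M$ nearly equal parts, which gives $M^{k-1}$ boxes.

Delete a member unless the class has a member with the same $r_{p}$ whose box is strictly higher in every coordinate. For fixed $r_{p}$, this affects at most one box on each diagonal. So $O(m^{k}/M)$ members are deleted.

Let $x,x'',x'$ be remaining members in one box with $r_{p}(x)<r_{p}(x'')<r_{p}(x')$. Take a member $y$ in a strictly higher box with $r_{p}(y)=r_{p}(x'')$. The sum along the path through $\alpha_{p}\beta_{p}$ increases from $x$ to $y$. The sum along the other path decreases from $y$ to $x'$. By \eqref{M}, the sequence $r_{\nu}(x),r_{\nu}(y),r_{\nu}(x')$ is monotone, in a direction that depends only on the class and $\nu$.

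List the values of $r_{p}$ that remain in the box. For the values in odd places, the ranges of $r_{\nu}$ follow one another, and the same holds for even places. Hence at most $4m$ pairs $(r_{p},r_{\nu})$ occur in the box, and $O(m)$ pairs of partners occur in all. Only $O(m/C)$ rows have more than $C$ partners. Deleting the members in which they are tight costs $O(m^{k}/C)$.

Choose first $M$ and then $C$ so that at most $\varepsilon m^{k}$ members, and at most half of each class, are deleted. If $\pi(\nu)=\pi(\nu')$ with $\nu\neq\nu'$, then row $\nu$ leaves a bounded number of choices for row $\nu'$. By tameness, the class has $O(m^{k-1})$ members, which is a contradiction.
\end{proof}

\subsection{Recovery of a generator}

For distinct $p,q\leq k$, write $p\to q$ if the edge $\alpha_{q}\gamma_{q}$ lies on one of the two paths of $\nu=\pi^{-1}(p)$.

\begin{lemma}
\label{L-uniq}
In each class the relation $\to$ is acyclic, and the path from $\alpha_{\nu}$ to $\beta_{\nu}$ is the one through $\alpha_{p}\gamma_{p}$, where $p=\pi(\nu)$. After deleting at most $\varepsilon m^{k}$ more members, a member is determined by $R$ and the heads of the rows of $R$.
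\end{lemma}
\begin{proof}
We prove acyclicity for the union of the relations of two classes, possibly equal, that have the same triples for $p\leq k$ and a common grid. To a step $p\to q$ assign a path that contains $\alpha_{q}\gamma_{q}$, taking the path through $\alpha_{p}\gamma_{p}$ if possible. Call its edge of $p$ \textit{leading}.

In a simple cycle, take a step $p\to q$ whose leading edge has the largest size. This edge is not $\alpha_{p}\gamma_{p}$, since the leading edge of the previous step is larger by Lemma~\ref{L-med}. Thus it is $\alpha_{p}\beta_{p}$, and it separates $\alpha_{p}$ from $\alpha_{q}$ in $T$. The paths of the other steps avoid this edge because of its size. Yet together they join $\alpha_{q}$ to $\alpha_{p}$, which is a contradiction.

Now change a vector so that all $g_{p}$ with $p\leq k$ stay fixed and each $f_{p}$ changes by $d_{p}$. The changes of the $g_{\nu}$ are $k$ linear forms in $d$. They are independent, because the tight rows form a spanning tree. With the form of $\nu$ placed in row $\pi(\nu)$, their matrix is triangular by acyclicity. Its diagonal is therefore nonzero, which proves the statement about the path.

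Call two members \textit{twins} if they have the same $R$ and the same heads in $R$. By Lemma~\ref{L-deg}, they also have the same triples in $R$. Suppose that more than $\varepsilon m^{k}$ members have twins. By the box theorem, there are two classes, possibly equal, and a grid on which every set $R$ carries twins from these classes.

Take the twins $x\neq x'$ at the point $(2,\ldots,2)$. By \eqref{G}, each difference $x'_{l}-x'_{j}$ lies between its values at two grid members of the class of $x$, which use only rows $1$ and $3$. So $x'$ lies in the cell of $x$, and conversely.

The numbers $d_{p}=f_{p}(x')-f_{p}(x)$ are not all zero. Choose $p$ such that $d_{p}\neq0$, and $d_{q}=0$ whenever $p\to q$ in either class. By symmetry, assume $d_{p}<0$. For the partner $\nu$ of $p$ in the class of $x$, we obtain $g_{\nu}(x')<g_{\nu}(x)$ and $f_{\nu}(x')=f_{\nu}(x)$. This contradicts \eqref{M}. Hence we can delete all members that have twins.
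\end{proof}

\section{Proofs of the upper bounds}
\label{S-U}

\subsection{Entries on a single scale}

\begin{proof}[Proof of Theorem~\ref{T-scale}]
By Lemma~\ref{L-gen}, we may assume that the inequalities are generic. Apply Lemma~\ref{L-class} with $\varepsilon\leq\delta$ to the tame family of pairs $(x,I^{+}(x))$ from Lemma~\ref{L-half}. Fix a class, $\nu>k$ and $p=\pi(\nu)$. Let the class have at least $\sigma m^{k}$ members.

The two thresholds of the rows in position $p$ vary monotonically with each other. So these rows split into $o(m)$ groups, within which both thresholds vary by at most $\lambda_{m}$. Cut the groups into sets of $\lceil8/\sigma\rceil$ rows, discarding $o(m)$ rows. One of these sets occurs in at least $7m^{k-1}$ members. Hence some four of its rows have $\Omega(m^{k-1})$ common completions.

These completions contain $\Omega(m^{4(k-1)})$ grids. Only $o(m^{4(k-1)})$ of them have, in some position, two rows with thresholds within $\lambda_{m}$ of each other. We thus obtain a grid in which the edges of $p$ have size at most $\lambda_{m}$, and all other edges have larger size.

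By Lemma~\ref{L-med}, both paths of $\nu$ are single edges. By Lemma~\ref{L-uniq}, we have $\alpha_{\nu}=\alpha_{p}$ and $\beta_{\nu}=\gamma_{p}$. So the forks of $I^{+}(x)$ at $z$ form the rooted tree of $x$. Lemma~\ref{L-fork} with $w=0$ bounds the number of generators by
\begin{equation*}
e^{-\kappa k}m^{k}/k!+\varepsilon m^{k}+O(m^{k-1}).
\end{equation*}
Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Arbitrary entries}

\begin{proof}[Proof of Theorem~\ref{T-main}]
By Lemma~\ref{L-gen}, we may assume that the inequality is generic. For a small absolute constant $\eta>0$, put
\begin{equation*}
w_{0}=\lfloor\eta k^{1/3}\rfloor,
\qquad
K_{t}=4^{(t+1)w_{0}}\quad(0\leq t\leq w_{0}),
\end{equation*}
and take $\varepsilon\leq1/(4K_{w_{0}})$.

Apply Lemmas~\ref{L-class} and~\ref{L-pair} to the pairs $(x,I^{+}(x))$. For each remaining $x$, take all $2^{k}$ sets $R$ that contain one row from each pair of partners. This new family is tame, since each row has a bounded number of partners. Apply Lemmas~\ref{L-class}--\ref{L-uniq} to it, and use the third columns from this second application.

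The new partners agree with the old ones for all but $O(m^{k-1})$ members, since otherwise one row of $R$ leaves a bounded number of choices for another. Delete these exceptions, and then delete every $x$ that has lost a member. In all, at most $6\varepsilon m^{k}$ generators are lost.

Call a tight row \textit{loose} if its third column is not the head of its partner.

\medskip
\noindent\textit{Step 1: generators with many loose rows.}
Fix $R$. By Lemma~\ref{L-deg}, the pairs $\{\beta_{p},\gamma_{p}\}$ of its rows are determined, and they are the edges of a forest. The heads are distinct representatives of these edges. A component with $s$ edges admits $s+1$ choices of representatives, and $s+1\leq3^{s/2}$ for $s\geq2$. So if $q$ rows of $R$ share a right column with another row of $R$, then Lemma~\ref{L-uniq} gives at most $2^{k}(3/4)^{q/2}$ members with this $R$.

Let $x$ have $w>w_{0}$ loose rows. The third column of a loose row is the root or the head of a row in another pair. Hence all but at most two loose rows share a right column with a row in another pair. For a random choice of $R$, the number $Y\leq w$ of loose rows that are selected together with such a row has mean at least $(w-2)/4\geq w/8$. Thus $Y\geq w/16$ with probability at least $1/16$. The number of these generators is therefore at most
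\begin{equation}
16(3/4)^{w_{0}/32}\,m^{k}/k!.
\label{B1}
\end{equation}

\medskip
\noindent\textit{Step 2: good members.}
For each pair $(j,l)$ and each $t$, mark the least threshold, every $\lceil m/K_{t}\rceil$th after it, and the greatest. The closed intervals between consecutive marks are the \textit{$t$-gaps}. Divide each $t$-gap into $2k$ equal parts, and let $\Theta_{jl}^{t}$ be the set of their endpoints. Then $|\Theta_{jl}^{t}|\leq nK_{t}$.

Consider a member in which $R$ has $w\leq w_{0}$ loose rows, and let $F$ be the rest of $R$. List the loose positions as $p_{1},\ldots,p_{w}$ so that $p_{t}\to p_{s}$ implies $s>t$. Put $\varphi_{t}=g_{\nu}$, where $\nu$ is the partner of $p_{t}$. Let $\chi_{t}$ be the $0$--$1$ indicator of the part of $T$ that contains $\gamma_{p_{t}}$ when the edge $\alpha_{p_{t}}\gamma_{p_{t}}$ is removed. By Lemma~\ref{L-uniq},
\begin{equation}
\varphi_{t}(\chi_{t})=1,
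\qquad
\varphi_{t}(\chi_{s})=0\quad(s<t).
\label{TR}
\end{equation}

Let $\Lambda_{t}$ be the convex set of vectors $y$ for which $y_{l}-y_{j}-\theta$ has the same sign as $z_{l}-z_{j}-\theta$. Here $(j,l)$ runs over all pairs, and $\theta$ runs over $\Theta_{jl}^{0}\cup\cdots\cup\Theta_{jl}^{t-1}$ and the thresholds of the rows of $F$. Call the member \textit{good} if, for each $t=1,\ldots,w$, the value $\varphi_{t}(z)$ lies in a $t$-gap $\Gamma_{t}$ of the pair $(\alpha_{\nu},\beta_{\nu})$, and
\begin{equation}
\varphi_{t}(z)+d\in\Gamma_{t}
\quad\Longrightarrow\quad
z+d\chi_{t}\in\Lambda_{t}.
\label{GO}
\end{equation}

We count the members that fail at a given $t$. Let $i$ be the row in position $p_{t}$. Fix $R\setminus\{i\}$, its tie graph at $z$ and its heads. Also fix the three columns of $i$, and the tail and head of its partner.

There are at most $n^{4}$ choices for this tie graph. Indeed, it has three components. By raising a component until it ties in a row outside it, and repeating if necessary, we obtain a connected tie graph with two more edges. This graph is determined by its row degrees, by Lemma~\ref{L-deg}, and the original graph is recovered by deleting two edges. In all, there are at most $n^{9}2^{k}\binom{m}{k-1}$ choices of the fixed data.

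Given these data, $z$ depends only on $g=g_{p_{t}}(z)$ and $f=f_{p_{t}}(z)$, and $\varphi_{t}(z)-f$ is constant. By Lemma~\ref{L-uniq}, the member is determined by $i$. It is also determined by the partner of $i$, since replacing $i$ by its partner gives another member. The threshold of the partner is $\varphi_{t}(x)$. By Lemma~\ref{L-class}(a), at most $m/K_{t}+2\varepsilon m+2\leq2m/K_{t}$ members therefore have $\varphi_{t}(z)$ in a given $t$-gap. The same bound holds for each of the two rays outside the gaps.

Every difference that is changed by $\chi_{t}$ equals $\pm f$ or $\pm(f-g)$ up to a constant. So if \eqref{GO} fails, then $\theta'\in\Gamma_{t}$ or $g+\theta'\in\Gamma_{t}$, for one of at most $3n^{3}K_{t-1}$ constants $\theta'$ that depend only on the fixed data.

For a given $\theta'$, the first condition allows at most two gaps. Among the members that satisfy the second, take one with the lowest gap. A member with a higher gap has both $f$ and $g$ larger, so its row $i$ is violated at the vector $z$ of the chosen member. There are at most $\varepsilon m$ such rows. Each $\theta'$ thus accounts for at most $7m/K_{t}$ members.

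Summing over the data and over $t$, we find that the number of members that are not good is at most
\begin{equation}
2^{k}n^{C}4^{-w_{0}}\,m^{k}/k!,
\label{B2}
\end{equation}
where $C$ is an absolute constant.

\medskip
\noindent\textit{Step 3: rounding.}
For a good member we choose $d_{w},\ldots,d_{1}$ in turn, keeping $z+kd_{t}\chi_{t}\in\Lambda_{t}$. Suppose that $d_{s}$ is chosen for all $s>t$. If $t<w$, then $z+\sum_{s>t}d_{s}\chi_{s}$ lies in $\Lambda_{t+1}$ by convexity. In all cases, its value of $\varphi_{t}$ lies in the same one of the $2k$ closed parts of $\Gamma_{t}$ as $\varphi_{t}(z)$.

Choose $d_{t}$ to move this value to the upper end of the part if $\varphi_{t}(z)$ is in the lower half of $\Gamma_{t}$, and to the lower end otherwise. Then $\varphi_{t}(z)+kd_{t}\in\Gamma_{t}$, and \eqref{GO} gives $z+kd_{t}\chi_{t}\in\Lambda_{t}$.

The vector $y=z+\sum_{t}d_{t}\chi_{t}$ lies in $\Lambda_{1}$. So the rows of $F$ are the same forks at $y$ as at $z$. No difference has crossed a mark of the $0$-gaps, so $y$ violates at most $\varepsilon m+n^{2}(m/K_{0}+1)\leq\delta m$ rows. By \eqref{TR}, each $\varphi_{t}(y)$ belongs to the corresponding set $\Theta^{t}$.

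Take as pins the arcs of the $w$ loose rows of $R$ and of their partners, with their lengths at $y$. By \eqref{TR}, a vector with zero increments along the pins and the forks of $F$ is constant. These $2k$ arcs thus form a spanning tree. Their heads are the $2k$ distinct heads of $x$, so the tree is rooted. Hence Lemma~\ref{L-fork} applies to $F$.

There are at most $m^{w}$ choices of the loose rows and $n^{4w}$ choices of the arcs of the pins. These determine $w$ lengths, and the other lengths have at most $(nK_{w_{0}})^{w}$ choices. There are then at most $e^{-\kappa k}k^{w}m^{k-w}/k!$ sets $F$, and at most $2^{k}$ choices of heads. Since $\log n\leq w_{0}$ for large $k$, the number of good members is at most
\begin{equation}
2^{k}\exp(-\kappa k+C'w_{0}^{3})\,m^{k}/k!,
\label{B3}
\end{equation}
where $C'$ is an absolute constant.

Choose $\eta$ so that $C'\eta^{3}\leq\kappa/2$. Each remaining generator has $2^{k}$ members. By \eqref{B1}, \eqref{B2} and \eqref{B3}, the number of all generators is at most
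\begin{equation*}
\left(6\varepsilon k!+16(3/4)^{w_{0}/32}+n^{C}4^{-w_{0}}+e^{-\kappa k/2}\right)\frac{m^{k}}{k!}.
\end{equation*}
Take $\varepsilon\leq e^{-k}/k!$. All requirements on $m$ depend only on $n$, and the theorem follows.
\end{proof}

\section{Circulant inequalities and a numerical example}
\label{S-C}

\begin{proof}[Proof of Theorem~\ref{T-low}]
Index the columns by residues modulo $n$. For each residue $i$ and each $t=1,\ldots,g$, take a row $(i,t)$. For $d=0,\ldots,2k$, its entry in column $i+d$ is
\begin{equation*}
H(n-d)^{2}+t\sigma_{d},
\qquad
H=3n^{2}g,
\qquad
\sigma_{0}=n,
\qquad
\sigma_{d}=(-1)^{d}d\quad(d>0).
\end{equation*}
The entry goes to $A$ if $d$ is even and positive, and to $B$ otherwise. All other entries are $-\infty$.

Choose a set $P$ of $k$ residues. Write an opening bracket at each of them and a closing bracket at the others. Cyclic matching leaves one closing bracket unmatched, as in the cycle lemma \cite{DM}. By symmetry, let it be at position $n$, so that positions $1,\ldots,2k$ form a balanced word.

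For $i\in P$, let $b(i)$ be the position of the matching bracket. Let $a(i)$ be the closing position of the nearest enclosing pair, or $n$ if there is none. Then $b(i)-i$ is odd, and $a(i)-i$ is even and positive. The arcs $a(i)\to i$ and $a(i)\to b(i)$ form a tree with root $n$.

First omit the summands $t\sigma_{d}$, so that there is one row for each residue. Define $z$ by $z_{n}=0$ and by the equality of the terms $i$, $b(i)$ and $a(i)$ in each row $i\in P$. The elements of $z$ decrease along the arcs.

Consider a row $u$, where $1\leq u\leq n$. A term $j<u$ is smaller than the term $n$, since both its entry and $z_{j}$ are smaller. For $u\leq j<n$, let $a\to j$ be the arc that enters $j$, and let it come from $i\in P$. The term $j$ minus the term $a$ equals
\begin{equation*}
2H(a-j)(u-i).
\end{equation*}
The columns $j\geq u$ with $i<u$ are closing positions of nested pairs, and form a path from the root. The terms increase along this path. Along every other arc with $j\geq u$ they decrease, except on the two arcs with $i=u$. The path ends at $a(u)$ if $u\in P$, and at $u$ otherwise.

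So a row $u\in P$ has exactly the maximal terms $u$, $b(u)$ and $a(u)$. Any other row has the single maximal term $u$, which is right. All other terms are smaller by at least $H$.

Now restore the summands, and choose $t_{i}\in\{1,\ldots,g-1\}$ for each $i\in P$. Define $x$ by $x_{n}=0$, by the equality of the terms $a(i)$ and $b(i)$ in row $(i,t_{i})$, and by the equality of the terms $a(i)$ and $i$ in row $(i,t_{i}+1)$. Every term differs from its value above by at most $n^{2}g<H/2$, so no new column becomes maximal.

The number $\sigma_{a(i)-i}$ lies strictly between $\sigma_{b(i)-i}$ and $\sigma_{0}$. Hence the rows $(i,t)$ with $t\leq t_{i}$ are satisfied through column $b(i)$, and those with $t>t_{i}$ through column $i$. Exactly $2k$ rows are tight, and each has a single right maximal term.

If $y\leq x$ is a solution with $y_{n}=0$, then these rows force $y=x$ along the tree. Thus $x$ is a generator. Its tight rows determine $P$ and all $t_{i}$, which gives $\binom{n}{k}(g-1)^{k}$ generators. As $g\to\infty$, the ratio of this number to $U$ tends to
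\begin{equation*}
\prod_{j=0}^{k-1}\left(1-\frac{j}{n}\right)
\geq
\exp\left(n\int_{0}^{1/2}\ln(1-s)\,ds\right)
=
(2/e)^{n/2}.
\end{equation*}

Finally, the thresholds for each pair of columns form $n$ nonconstant integer progressions in a range of length $O(m)$. The inequalities therefore lie on a single scale, with $\lambda_{m}=m^{1/2}$.
\end{proof}

\begin{example}
Let $n=5$ and $g=2$. The ten rows are
\begin{multline*}
\max\{x_{i+2}+1350+2t,\ x_{i+4}+150+4t\}
\\
\leq
\max\{x_{i}+3750+5t,\ x_{i+1}+2400-t,\ x_{i+3}+600-3t\},
\end{multline*}
where $t=1,2$ and the indices are taken modulo $5$.

The set $P=\{1,2\}$ gives the arcs $5\to1$, $5\to4$, $4\to2$ and $4\to3$, and the generator
\begin{equation*}
x=(-3602,\,-2849,\,-1490,\,-443,\,0)^{T}.
\end{equation*}
Its tight rows are $(1,1)$, $(1,2)$, $(2,1)$ and $(2,2)$, in which both sides equal $154$, $158$, $909$ and $911$, respectively.

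As $g$ grows, the construction for $n=5$ reaches at least $4/5$ of McMullen's bound in the limit. This exceeds the value $3/4$ for monomial cones.
\end{example}

\section{Conclusion}

For large odd $n$ and $m\to\infty$, the largest number of generators of a two-sided inequality lies between $(1-o(1))(2/e)^{n/2}U$ and $\exp(-cn^{1/3})U$. In this range, no family of tropical cones comes within a polynomial factor in $n$ of the cyclic polytopes. For entries on a single scale, the best attainable fraction of $U$ is $\exp(-\Theta(n))$.

We have not proved an exponential gap for arbitrary entries, although we expect one. The exponent $1/3$ comes from the rounding in the proof of Theorem~\ref{T-main}. Our upper bounds also do not cover even $n$, or $m$ comparable with $n$.

\end{document}
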